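\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage{natbib}
\usepackage{indentfirst}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\bX}{\pmb{X}}
\newcommand{\bY}{\pmb{Y}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\smin}{\sigma_{\min}}

\title{On Gibbs Sampling for Unstructured Bayesian Linear Models\\
\Large Exact limiting rates under Gaussian random designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limiting $L^2$ convergence rate of the systematic-scan Gibbs sampler for Bayesian linear regression with known variances, $n$ observations and $p\approx\gamma n$ i.i.d.\ Gaussian covariates. For $\gamma<1$ and flat or fixed Gaussian priors, one closed formula covers any number of blocks, provided that no block holds almost all the coefficients. For single-site updates we also find the rate when the prior precision is proportional to $n$, and the sharp asymptotics of the gap when $\gamma>1$ and the prior is fixed. Under a fixed i.i.d.\ Gaussian prior, the single-site systematic scan is more than twice as fast as the random scan for $\gamma<1$. It is slower for $\gamma>1.6665\ldots$, by a factor that grows like $\gamma^2/(2\pi^2)$.
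\end{abstract}

\section{Introduction}

The multigrid decomposition of \citet{ZR} and \citet{PRZ} gives exact convergence rates for Gibbs samplers on nested and crossed models. It uses the symmetry of the design to split the chain into small independent pieces. In their discussion of that work, \citet{YL} tried the same idea on an ordinary regression with two sets of covariates, and obtained a decomposition under an orthogonality condition that a typical design violates. Their Section 3.3 asks whether a general regression has some other decomposition, how its Gibbs sampler can be understood if not, and what happens with more than two components.

This article answers these questions for the standard model of a design without structure, namely $p\approx\gamma n$ i.i.d.\ Gaussian covariates. Variances are known, and priors are Gaussian or flat. An exact decomposition need not exist once there are three components (Proposition \ref{prop:none}). The large-$n$ limit of the problem does have a level structure, however, and it yields the rate $\rho$ in three regimes.
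\begin{enumerate}
\item Let $\gamma<1$, let the priors be flat or fixed, and let the blocks have sizes $\alpha_1n,\ldots,\alpha_Kn$, none of them nearly $p$. Then $\rho=f(\sqrt{s_*})/\sqrt{s_*}+o(1)$, where $s_*>1$ is the fixed point of $f(s)=\prod_k(1-\alpha_k+\alpha_ks)$. Any $K$ from $2$ to $p$ is allowed (Theorem \ref{thm:A}).
\item For single-site updates, any $\gamma$, and a common prior precision proportional to $n$, the limit of $\rho$ is given by explicit scalar equations (Theorem \ref{thm:B}).
\item For single-site updates, $\gamma>1$, and a fixed common prior precision, $n(1-\rho)$ has an explicit limit (Theorem \ref{thm:C}).
\end{enumerate}
For single-site updates under a fixed prior, the systematic scan therefore beats the random scan below $p/n=1.6665\ldots$ and loses above it (Corollary \ref{cor:scan}, which excludes $\gamma=1$).

\citet{RS} identified $\rho$ as the spectral radius of a Gauss--Seidel matrix. With two blocks it is a squared maximal correlation \citep{LWK}, whose flat-prior limit is known from canonical correlation analysis \citep{Wachter,Johnstone}. With more blocks the matrix is non-normal, and the general results are inequalities, such as the condition number bounds of \citet{ALZ} for the random scan and the scan comparisons of \citet{GM} and \citet{Kwon}. Specially structured matrices are known on which cyclic updating is at least twice as fast as random updating \citep{GOPV}, or much slower \citep{SY}. To our knowledge, the rate for Gaussian random designs was not known beyond two blocks.

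The proofs use several ideas from random matrix theory. Linearization comes from \citet{HT}. The reduction of a resolvent to a non-backtracking operator follows the approach of \citet{BC}. Limiting spectra of related triangular operators are studied by \citet{BYZ}. Since convergence of operator norms does not locate the eigenvalues of a non-normal matrix, we add a three-circles argument (Lemma \ref{lem:transfer}) to show that the limiting rate is attained.

We write $\II$ for an identity, $\Vert M\Vert$ for the operator norm, and $\smin(M)=\Vert M^{-1}\Vert^{-1}$, taken to be $0$ if $M$ is not invertible. Positive constants $c,C$ may change between lines and do not depend on $n$ or $K$. Limits of random quantities are in probability, and ``w.h.p.'' means with probability tending to one.

\section{Linear Models with Many Components}

\subsection{The model and the sampler}

\noindent{\bf Model LM($K$).} \textit{Suppose}
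\begin{equation}
y=\sqrt n\,(X_1\beta_1+\cdots+X_K\beta_K)+\epsilon,\qquad\epsilon\sim\mathcal N(0,\tau_e^{-1}\II),
\end{equation}
\textit{where $X_k\in\mathbb R^{n\times p_k}$ and the $n\times p$ matrix $X=(X_1,\ldots,X_K)$ has i.i.d.\ $\mathcal N(0,1/n)$ entries. The priors $\beta_k\sim\mathcal N(0,\tau_k^{-1}\II)$ are independent, with $\tau_k=0$ meaning a flat prior.}

\vspace{2mm}
\noindent{\bf Sampler GS($K$).} \textit{For $k=1,\ldots,K$ in turn, draw $\beta_k$ from its posterior given the current values of the other blocks. Then repeat.}
\vspace{2mm}

Put $\alpha_k=p_k/n$. We assume throughout that $cn\le p\le Cn$. The case $K=p$ is the single-site sampler. After division by $n\tau_e$, the posterior precision is
\[
Q=X^\top X+\Lambda=D+L+L^\top,\qquad\Lambda=\mathrm{diag}\big(\tau_k(n\tau_e)^{-1}\II_{p_k}\big),
\]
where $D$ is block diagonal and $L$ is strictly block lower triangular. We use the following known result without proof.

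\begin{Lemma}[\citealp{Amit,RS}]\label{lem:rate}
The $L^2$ convergence rate $\rho$ of GS($K$) is the spectral radius of $B=-(D+L)^{-1}L^\top$. The rate of $K$ updates of independently and uniformly chosen blocks is $\rho_{\rm RS}=(1-\lambda_{\min}(D^{-1}Q)/K)^K$.
\end{Lemma}

Thus $1/\rho$ is the smallest modulus of a complex number $\zeta$ at which
\begin{equation}
Q(\zeta)=D+L+\zeta L^\top=(D+L)(\II-\zeta B)
\end{equation}
is singular. Let $\bX=\mathrm{diag}(X_1,\ldots,X_K)$, and let $A(\zeta)$ be the $K\times K$ matrix with $1$ on and below the diagonal and $\zeta$ above it. Then $Q(\zeta)=\Lambda+\bX^\top(A(\zeta)\otimes\II_n)\bX$.

\subsection{Absence of an exact decomposition}

Each Gibbs update is an affine map plus noise. A linear decomposition respected by all the updates requires a subspace that is invariant under all their linear parts. For $K=2$, the pairs of canonical variables supply such subspaces.

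\begin{Proposition}\label{prop:none}
Take $K\ge3$ blocks of equal size, flat priors and $p\le n$. Almost surely, the only subspaces invariant under the linear parts of all $K$ updates are $\{0\}$ and $\mathbb R^p$.
\end{Proposition}

\begin{proof}
Identify $\beta$ with $X\beta$. The $k$th linear part becomes $\II-H_k$, where $H_k$ projects onto the column space $V_k$ of $X_k$. Almost surely every map $H_j:V_k\to V_j$ is bijective. Hence a nonzero invariant subspace $E\subset\sum_kV_k$ has $E\cap V_1\ne\{0\}$. This intersection is invariant under $H_1H_2H_1$ and $H_1H_3H_1$. Given $V_1$, these are independent, rotationally invariant symmetric operators on $V_1$ with simple spectra, so almost surely they share no nonzero proper invariant subspace. Thus $E$ contains $V_1$, and then every $V_k$.
\end{proof}

\section{A Level Structure for the Limiting Problem}

In the large-$n$ limit, the column spaces of the blocks are described by free projections, which have the following standard realization \citep{NS}. Let $\cH$ be the Hilbert space whose orthonormal basis consists of the finite words in $1,\ldots,K$ with no two equal adjacent letters, including the empty word. Let $\ell_k$ prefix the letter $k$ to a word, and send words that already begin with $k$ to zero. The projections $\pi_k=\ell_k\ell_k^*$ have mutually orthogonal ranges. For $0<\alpha_k<1$, put
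\[
P_k=\alpha_k(\II-\pi_k)+(1-\alpha_k)\pi_k+\sqrt{\alpha_k(1-\alpha_k)}\,(\ell_k+\ell_k^*),\qquad v_k=\frac{\alpha_k}{1-\alpha_k}.
\]
The $P_k$ are free projections of traces $\alpha_k$, with respect to a faithful trace on the von Neumann algebra they generate. The counterpart of $Q(\zeta)$ acts on $\bigoplus_kP_k\cH$ by
\begin{equation}\label{eq:freeQ}
(\cQ\beta)_k=\lambda_k\beta_k+P_k\Big(\sum_{j\le k}\beta_j+\zeta\sum_{j>k}\beta_j\Big).
\end{equation}

We parametrize $\zeta$ and the $\lambda_k$ by two complex numbers $\theta\ne0$ and $\xi$:
\begin{equation}\label{eq:param}
T_k=\prod_{j\le k}\frac{1+\theta\xi v_j}{1+\theta v_j},\qquad\zeta=\frac{\xi}{T_K},\qquad
\lambda_k=\frac{(1-\theta)(1-\zeta)(1+\theta\xi v_k)}{\theta(1-\xi)(1+v_k)}.
\end{equation}
Here $T_0=1$. We require each $T_k$ to be finite and nonzero, and $\zeta\neq1$, which forces $\xi\ne1$. With $a_k=|\theta|^2v_k$, define for $\mu>0$
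\[
w_k(\mu)=\frac1{\mu+a_k}\prod_{j<k}\frac{\mu+|\xi|^2a_j}{\mu+a_j},\qquad\Psi(\mu)=\sum_ka_kw_k(\mu).
\]

\begin{Lemma}\label{lem:free}
(a) Suppose that $\Psi(1)\le1-1/H$, and that $\sum_kv_k$, $|\theta|$, $|\xi|$, $|1-\zeta|^{-1}$ and all of $|1+\theta v_k|^{-1}$, $|T_k|^{\pm1}$ are at most $H$. Then $\smin(\cQ)\ge c(H)>0$, whatever the value of $K$.

(b) If $\Psi(1)=1$, then $\smin(\cQ)=0$.
\end{Lemma}

\begin{proof}
\textit{Step 1: a change of variables.} For $g\in\cH^K$, define
\[
u_k=\sum_{j<k}g_j+\xi\sum_{j>k}g_j,\qquad(Ng)_k=b_ku_k,\qquad e=g-Ng,
\]
where
\[
b_k=\theta\big(v_k-(1+v_k)P_k\big)=-\theta\big(\sqrt{v_k}(\ell_k+\ell_k^*)+(1-v_k)\pi_k\big).
\]
For $0\le k\le K$, let $r_k=T_k(\sum_{j\le k}g_j+\xi\sum_{j>k}g_j)$, and put $\beta_k=(r_k-r_{k-1})/(1-\zeta)$. Since $r_0=\zeta r_K$, we have $r_k=\sum_{j\le k}\beta_j+\zeta\sum_{j>k}\beta_j$. From $r_k=T_k(u_k+g_k)$ and $r_{k-1}=T_{k-1}(u_k+\xi g_k)$ we obtain
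\begin{equation}\label{eq:beta}
\beta_k=\frac{T_{k-1}(1-\xi)}{(1-\zeta)(1+\theta v_k)}\big(e_k-\theta(1+v_k)P_ku_k\big).
\end{equation}
Also $P_kr_k=T_k((1-\theta)P_ku_k+P_ke_k)$. The choice of $\lambda_k$ cancels the terms in $P_ku_k$, leaving
\begin{equation}\label{eq:solve}
\lambda_kP_k\beta_k+P_kr_k=\frac{T_k(1+\theta v_k)}{\theta(1+v_k)}P_ke_k.
\end{equation}

\textit{Step 2: levels.} Write $g_k=x_k+\sqrt{v_k}\,y_k$ with $x_k=\pi_kg_k$, and use the norm $\Vert g\Vert_*^2=\sum_k(\Vert x_k\Vert^2+\Vert y_k\Vert^2)$. For $j\ne k$ we have $\pi_kx_j=\ell_k^*x_j=0$. Hence $N$ preserves the subspace $\{y=0\}$, and is block triangular in $(x,y)$. Its block $N_{xx}$ raises the length of a word by one, and its block $N_{yy}$ lowers it by one. By orthogonality,
\[
\Vert(N_{xx}x)_k\Vert^2=a_k\Big(\sum_{j<k}\Vert x_j\Vert^2+|\xi|^2\sum_{j>k}\Vert x_j\Vert^2\Big).
\]
A telescoping sum gives $(\mu+a_j)w_j=1+(|\xi|^2-1)\sum_{k<j}a_kw_k$. Therefore
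\begin{equation}\label{eq:weights}
\sum_kw_k(\mu)\Vert(N_{xx}x)_k\Vert^2=\sum_j\big(\mu w_j(\mu)+\Psi(\mu)-1\big)\Vert x_j\Vert^2.
\end{equation}
The adjoint of the other diagonal block is
\[
(N_{yy}^*y)_j=-\bar\theta\sqrt{v_j}\Big(\sum_{k>j}\ell_ky_k+\bar\xi\sum_{k<j}\ell_ky_k\Big).
\]
It satisfies \eqref{eq:weights} with the order of the blocks reversed. This reversal does not change $\Psi$, because $1+(|\xi|^2-1)\Psi(\mu)=\prod_k(\mu+|\xi|^2a_k)/(\mu+a_k)$, and the case $|\xi|=1$ follows by continuity.

\textit{Step 3: proof of (a).} All constants here depend only on $H$. For $\mu\in[1/2,1]$, the weights lie in $[c,C]$ and $|\Psi'|\le C$. Thus $\Psi(\mu)\le1$ for some $\mu\le1-c$. By \eqref{eq:weights}, the powers of $N_{xx}$ and $N_{yy}$ decay geometrically. The orthogonality of the $\pi_k$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:ubound}
\max_k\Vert u_k\Vert^2\le C\Vert g\Vert_*^2,\qquad
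\sum_k\Vert\pi_ku_k\Vert^2\le C\Big(\sum_jv_j\Big)\sum_{j,k}\Vert\pi_ky_j\Vert^2\le C\Vert g\Vert_*^2.
\end{equation}
So $\Vert N\Vert_*\le C$, and triangularity gives $\Vert(\II-N)^{-1}\Vert_*\le C$.

Given $h\in\bigoplus_kP_k\cH$, choose $e_k$ to be the multiple of $h_k$ that makes the right side of \eqref{eq:solve} equal to $h_k$. Since $\Vert(\II-\pi_k)h_k\Vert^2=\alpha_k\Vert h_k\Vert^2$, we have $\Vert e\Vert_*\le C\Vert h\Vert$. Put $g=(\II-N)^{-1}e$. Then $\beta_k\in P_k\cH$ by \eqref{eq:beta}, and $\cQ\beta=h$. Moreover $\Vert P_ku_k\Vert^2\le2\alpha_k\Vert u_k\Vert^2+2\Vert\pi_ku_k\Vert^2$, so \eqref{eq:ubound} gives $\Vert\beta\Vert\le C\Vert h\Vert$. A surjective element of a von Neumann algebra with a faithful finite trace is invertible. This proves (a).

\textit{Step 4: proof of (b).} Let $g^0$ have the one-letter word $1$ as its first component and zero elsewhere. The vectors $N^mg^0$ are supported on words of different lengths. By \eqref{eq:weights} with $\mu=1$, they all have the same weighted norm. For $g=\sum_{m<M}N^mg^0$, the vector $e=g^0-N^Mg^0$ therefore stays bounded while $\Vert g\Vert\to\infty$ as $M\to\infty$.

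The map $g\mapsto\beta$ is an invertible scalar matrix, since $\beta$ determines $r$ and $(1-\xi)g_k=r_k/T_k-r_{k-1}/T_{k-1}$. So $\Vert\beta\Vert\to\infty$. By \eqref{eq:beta}, each $(\II-P_k)\beta_k$ stays bounded. Hence $(P_k\beta_k)_k$ is unbounded, while its image under $\cQ$ is bounded by \eqref{eq:solve}.
\end{proof}

\section{Returning to Finite Designs}

\subsection{Singular values}

We first reduce the number of blocks. For an interval $I\subset[1:p]$, let $X_I$ be the corresponding submatrix of $X$.

\begin{Lemma}\label{lem:interval}
W.h.p., for every interval $I$, both $X_I^\top X_I-\II$ and its strictly lower triangular part have norm at most $C\sqrt{|I|/n}+n^{-1/3}$.
\end{Lemma}

\begin{proof}
The Gaussian singular value bounds of \citet{DS} and a union bound give $\Vert X_I^\top X_I-\II\Vert\le C\sqrt{|I|/n}+C\sqrt{\log n/n}$ for all $I$. Bisect $I$ repeatedly. The triangular part is a sum of $O(\log n)$ block diagonal matrices, one for each generation. The blocks in generation $m$ are submatrices of $X_J^\top X_J-\II$ with $|J|\le\lceil2^{-m}|I|\rceil$. Summing their bounds gives the result.
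\end{proof}

In particular $\Vert L\Vert\le C$ w.h.p., for any partition. Now merge consecutive blocks greedily, as long as the merged size is at most $n^{19/20}$. This leaves $O(n^{1/20})$ blocks. By Lemma \ref{lem:interval}, it changes $Q(\zeta)$ by $O(n^{-1/40})$ for bounded $\zeta$.

Let $Y_k$ be obtained from $X_k$ by replacing the Gaussian entries with free semicircular variables of the same variance, and put $\bY=\mathrm{diag}(Y_k)$. By the non-crossing Wick formula \citep{NS}, the $Y_kY_k^*$ are free Marchenko--Pastur elements. When $\alpha_k<1$, their range projections are thus free with traces $\alpha_k$, and $Y_k^*Y_k$ has spectrum $[(1-\sqrt{\alpha_k})^2,(1+\sqrt{\alpha_k})^2]$.

\begin{Lemma}\label{lem:compare}
Let $K\le Cn^{1/20}$, and let $\lambda\in\mathbb C$ and the entries of a $K\times K$ matrix $A$ be deterministic and bounded. Put
\[
s=\smin\big(\lambda\II+\bX^\top(A\otimes\II)\bX\big),\qquad s'=\smin\big(\lambda\II+\bY^*(A\otimes\II)\bY\big).
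\]
Then w.h.p.\ $s\le6s'+n^{-1/10}$ and $s'\le6s+n^{-1/10}$.
\end{Lemma}

\begin{proof}
We use the following theorem of \citet{BCSV}. Let $G=G_0+\sum_ig_iG_i$ be a $d\times d$ Hermitian matrix, with independent standard Gaussians $g_i$, and let $G_{\rm free}$ be its semicircular version. Put $\sigma^2=\Vert\sum_{i\ge1}G_i^2\Vert$, and let $v^2$ be the norm of the covariance matrix of the entries of $G$. With probability at least $1-e^{-t^2}$, the Hausdorff distance between the spectra of $G$ and $G_{\rm free}$ is at most $C\sqrt{\sigma v}(\log d)^{3/4}+Cvt$.

Take $m=C_0K$ with $C_0$ large, and consider
\[
M=\begin{pmatrix}\lambda\II&m\bX^\top(A\otimes\II)\\ m\bX&-m^2\II\end{pmatrix}.
\]
Block elimination reduces $M$ to $\mathrm{diag}(\lambda\II+\bX^\top(A\otimes\II)\bX,\,-m^2\II)$. W.h.p.\ the two unitriangular factors and their inverses have norm at most $3/2$, and $s\le m^2$. So $\smin(M)$ is within a factor $9/4$ of $s$. The same holds for the free version. Apply the theorem to the Hermitian dilation of $M$, for which $\sigma\le CK^2$ and $v\le CK^2/\sqrt n$. The error is $O(K^2n^{-1/4}\log n)=o(n^{-1/10})$.
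\end{proof}

Identifying the range projections of the $Y_k$ with the $P_k$, we have
\begin{equation}\label{eq:link}
\bY^*\cQ\bY=\mathrm{diag}(\lambda_kY_k^*Y_k)+\bY^*(A(\zeta)\otimes\II)\bY.
\end{equation}
This identity connects Lemmas \ref{lem:free} and \ref{lem:compare}.

\subsection{Eigenvalues}

A small singular value of $Q(\zeta)$ does not by itself imply that $B$ has an eigenvalue near $1/\zeta$. We need a crude bound that also holds inside the spectrum. Its proof uses the two-site Schur complement of \citet{AM}; see \citet{CGH} for bounds of this kind for quadratic polynomials in Ginibre matrices.

\begin{Lemma}\label{lem:crude}
Suppose either that $p\le n$, or that $K=p$ and $\Lambda=\lambda\II$ with $\lambda>0$ fixed. Then $\mathbb E\log^+\Vert Q(\zeta)^{-1}\Vert\le C\log n$, uniformly for $\zeta$ in a compact subset of $\mathbb C\setminus\{0\}$.
\end{Lemma}

\begin{proof}
For a polynomial $F$ of degree at most four in at most $2n$ independent $\mathcal N(0,1/n)$ variables, let $[F]$ be the largest modulus of a coefficient. It is within a factor $n^C$ of $\Vert F\Vert_{L^2}$. The inequality of \citet{CW} states that $\mathbb P(|F|\le t\Vert F\Vert_{L^2})\le Ct^{1/4}$. It implies in particular that $[FF']\ge n^{-C}[F][F']$ for quadratic $F,F'$.

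Let $x_1,\ldots,x_p$ be the columns of $X$, and fix $i<j$. The matrix $\widetilde Q$ obtained by deleting rows and columns $i,j$ of $Q(\zeta)$ is almost surely invertible, since its determinant is a nonzero polynomial in $X$. Let $\Sigma$ be its $2\times2$ Schur complement, so that $\Sigma^{-1}$ is the $\{i,j\}$ submatrix of $Q(\zeta)^{-1}$. By a union bound, it suffices to prove
\begin{equation}\label{eq:tail}
\mathbb P(\Vert\Sigma^{-1}\Vert>n^Ct)\le t^{-c},\qquad t\ge1.
\end{equation}

\textit{Case $p\le n$.} Condition on the other columns and on the projections of $x_i,x_j$ onto their span. The remaining components $x,x'$ are independent Gaussian vectors of dimension at least two, and
\[
\Sigma=M+\begin{pmatrix}|x|^2&c_1x^\top x'\\ x^\top x'&|x'|^2\end{pmatrix},
\]
with $M$ fixed and $c_1\in\{1,\zeta\}$. The coefficients of $\det\Sigma$ include $1$, $M_{11}$, $M_{22}$, $-(M_{12}+c_1M_{21})$ and $\det M$. If the middle three are at most a small multiple of $\Vert M\Vert$, then $|\det M|\ge c\Vert M\Vert^2$. So $[\det\Sigma]\ge c(1+\Vert M\Vert)$ in all cases. Cramer's rule and the Carbery--Wright inequality give \eqref{eq:tail}.

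\textit{Case $K=p$.} Condition on the other columns and write $A=A(\zeta)$. For $a,b\in\{i,j\}$ we have $\Sigma_{ab}=\lambda\delta_{ab}+x_a^\top M_{ab}x_b$, where
\[
M_{ab}=A_{ab}\II-\sum_{k,l\notin\{i,j\}}A_{ak}x_k(\widetilde Q^{-1})_{kl}x_l^\top A_{lb}.
\]
Extend this definition to all $a\in[0:p]$, with $A_{0k}=\zeta$. Subtracting consecutive rows and using the equations for $\widetilde Q^{-1}$ gives
\begin{align*}
M_{a-1,b}&=\big(\II+(1-\zeta)x_ax_a^\top/\lambda\big)M_{ab},&&a\notin\{i,j\},\\
M_{a-1,b}&=M_{ab}-(1-\zeta)\delta_{ab}\II,&&a\in\{i,j\},
\end{align*}
and $M_{pb}=M_{0b}/\zeta$. A product of distinct factors $\II+(1-\zeta)x_ax_a^\top/\lambda$ has expected squared Frobenius norm at most $n(1+C/n)^p\le Cn$. Going around the cycle of indices, we can therefore bound each of $M_{ib},M_{jb}$ in terms of the other. Transposing and reversing the order of the indices does the same for $M_{ai},M_{aj}$. Hence the four numbers $1+\Vert M_{ab}\Vert$ are within a factor $H\ge1$ of one another, where $H$ depends on the other columns and $\mathbb P(H>n^Ct)\le t^{-c}$.

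Put $q_{ab}=x_a^\top M_{ab}x_b$ and $m=\max\Vert M_{ab}\Vert$. Then
\[
\det\Sigma=\lambda^2+\lambda q_{ii}+\lambda q_{jj}+(q_{ii}q_{jj}-q_{ij}q_{ji}),
\]
and the four terms have no monomials in common. If $m\le2H$, we use the constant term. Otherwise $[q_{ij}q_{ji}]\ge n^{-C}m^2/H^2$, so one of the other three terms has a coefficient of size at least $n^{-C}m/H$. In either case $[\det\Sigma]\ge n^{-C}(1+m)/H$, and \eqref{eq:tail} follows as before.
\end{proof}

\begin{Lemma}\label{lem:transfer}
In either case of Lemma \ref{lem:crude}, let $R_n\in[c,C]$ be deterministic. Suppose that, for every small $\varepsilon>0$, the following hold w.h.p.:

(i) $\smin(Q(\zeta))\ge c(\varepsilon)>0$ for all $|\zeta|\le R_n-\varepsilon$;

(ii) $\smin(Q(\zeta))\le n^{-1/50}$ for some $|\zeta|\le R_n+\varepsilon$.

\noindent Then $\rho-1/R_n\to0$.
\end{Lemma}

\begin{proof}
By (i), $1/\rho\ge R_n-\varepsilon$ w.h.p. Fix $\eta>0$ and $t>1$, and consider the event $1/\rho>R_n+3\eta$. On it, $h(\zeta)=\log^+\Vert Q(\zeta)^{-1}\Vert$ is subharmonic in $|\zeta|<R_n+3\eta$. By Lemma \ref{lem:crude} and Markov's inequality, the mean of $h$ on the circle of radius $R_n+2\eta$ is at most $t\log n$, except with probability $C_\eta/t$. The Poisson integral then gives $h\le C_\eta t\log n$ on the circle of radius $R_n+\eta$.

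Apply the three-circles theorem between the radii $R_n-\varepsilon$ and $R_n+\eta$. Using (i), we get
\[
\max_{|\zeta|\le R_n+\varepsilon}h(\zeta)\le C(\varepsilon)+C_\eta\,\varepsilon t\log n.
\]
For small enough $\varepsilon$ this contradicts (ii). The event thus has limiting upper probability at most $C_\eta/t$, and $t$ is arbitrary.
\end{proof}

\noindent{\it Remark.} Since $\Vert L\Vert\le C$, a lower bound on $\smin(Q(\zeta))$ at one point extends to a neighborhood of fixed size. So (i) can be checked at finitely many deterministic points. In both applications below $Q(1)\succeq c\II$ w.h.p., so we may also assume that $|\zeta-1|\ge c$.

\section{Convergence Rates}

\subsection{Fewer covariates than observations}

\begin{Theorem}\label{thm:A}
Fix $\delta>0$. In Model LM($K$), suppose that
\[
p\le(1-\delta)n,\qquad p-\max_kp_k\ge\delta n,\qquad0\le\tau_k/\tau_e\le1/\delta.
\]
The partition, including $K$, may otherwise depend on $n$ arbitrarily. Let $s_*$ be the unique solution in $(1,\infty)$ of
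\[
f(s)=s,\qquad f(s)=\prod_{k=1}^K(1-\alpha_k+\alpha_ks).
\]
Then the $L^2$ convergence rate of GS($K$) satisfies
\begin{equation}\label{eq:mainrate}
\rho-\frac{f(\sqrt{s_*})}{\sqrt{s_*}}\longrightarrow0.
\end{equation}
\end{Theorem}

\begin{proof}
The polynomial $\psi(s)=(f(s)-1)/(s-1)$ has nonnegative coefficients, and $\psi(1)=p/n\le1-\delta$. For $s\ge1$ we have $\psi'(s)\ge\sum_{j<k}\alpha_j\alpha_k\ge\delta^2/2$ and $f(s)\le e^{(1-\delta)(s-1)}$. So $\psi(s_*)=1$ has a unique solution, and $1+c\le s_*\le C$.

Merging small blocks changes $f$ by $o(1)$ on $[1,C]$. It therefore changes $s_*$ and $R=\sqrt{s_*}/f(\sqrt{s_*})$ by $o(1)$. We use the merged partition from now on. Strict convexity of $f$ gives $R>1$, and clearly $R\le C$. Take $\theta=1$ in \eqref{eq:param}. Then
\[
\lambda_k=0,\qquad T_K=f(\xi),\qquad\Psi(1)=\psi(|\xi|^2).
\]
Since $\Vert\Lambda\Vert=O(1/n)$, Lemma \ref{lem:compare} and \eqref{eq:link} show that, at each deterministic bounded $\zeta$, w.h.p.
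\begin{equation}\label{eq:sandwich}
c\,\smin(\cQ)-Cn^{-1/40}\le\smin(Q(\zeta))\le C\smin(\cQ)+Cn^{-1/40}.
\end{equation}
The choice $\xi=\sqrt{s_*}$ gives $\zeta=R$ and $\Psi(1)=1$. Lemma \ref{lem:free}(b) then gives condition (ii) of Lemma \ref{lem:transfer}.

For (i), let $|\zeta|\le R-\varepsilon$ and $x=\sqrt{s_*}-\varepsilon$. Since $x/f(x)\ge R-\varepsilon$, the map $\xi\mapsto\zeta f(\xi)$ sends the disc $|\xi|\le x$ into itself. It has a fixed point $\xi$ there, and $\Psi(1)\le\psi(x^2)\le1-c(\varepsilon)$.

It remains to bound $|T_k|^{\pm1}$. Each factor satisfies $|1-\alpha_k+\alpha_k\xi|\le e^{C\alpha_k}$. If $|\xi|\le\delta/2$, each factor also has modulus at least $e^{-C\alpha_k}$. Otherwise $|T_K|=|\xi/\zeta|\ge c$, which together with the upper bounds gives $|T_k|\ge c$ for all $k$. Lemma \ref{lem:free}(a) and \eqref{eq:sandwich} now give (i), and Lemma \ref{lem:transfer} completes the proof.
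\end{proof}

\noindent{\it Remark 1.} For $K=2$, the formula is $(\sqrt{\alpha_1(1-\alpha_2)}+\sqrt{\alpha_2(1-\alpha_1)})^2$, the upper edge of the law found by \citet{Wachter}. For single-site updates with $p/n\to\gamma\in(0,1)$, we have $f(s)\to e^{\gamma(s-1)}$. Writing the limit of $s_*$ as $e^{2a}$ gives
\begin{equation}\label{eq:single}
\rho\longrightarrow e^{-a\tanh(a/2)},\qquad\text{where}\quad\gamma=\frac{2a}{e^{2a}-1}.
\end{equation}
At $\gamma=1/2$, the limiting rates for two equal blocks, three equal blocks and single sites are $0.750$, $0.782$ and $0.826$.

\vspace{2mm}
\noindent{\it Remark 2.} The formula is symmetric in the block sizes, so the limiting rate is the same for every scan order chosen independently of the covariates.

\vspace{2mm}
\noindent{\it Remark 3.} Under flat priors, $\rho$ depends only on the relative position of the column spaces. The theorem then allows any nonsingular covariance within each block. By rotation invariance, it also allows one block to be deterministic and of full rank, for example the dummy variables of a factor.

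\subsection{Informative priors}

We next let the prior be as strong as the data, which permits any ratio $p/n$. Given $\gamma,\lambda>0$, consider complex solutions of
\begin{equation}\label{eq:ridge}
\frac1u=\frac1{1-\xi}+\frac\lambda{1-\zeta},\qquad\xi=\zeta e^{-\gamma u},
\end{equation}
and attach to each the number
\[
\Phi=\frac{\gamma|u|^2}{|1-\xi|^2}\cdot\frac{|\xi|^2-1}{\log|\xi|^2}.
\]
The last factor is defined by continuity when $|\xi|\in\{0,1\}$.

\begin{Theorem}\label{thm:B}
Fix $\gamma,\lambda>0$. Take $K=p=\lfloor\gamma n\rfloor$ and $\tau_k=n\lambda\tau_e$. Let $R$ be the infimum of $|\zeta|$ over the solutions of \eqref{eq:ridge} with $\Phi=1$. Then $0<R<\infty$ and $\rho\to1/R$.
\end{Theorem}

\begin{proof}
Any solution with $\Phi\le1$ has $|u|^2\le C(1+|\log|\xi||)$, and hence
\begin{equation}\label{eq:apriori}
|u|^2\le C(1+|\log|\zeta||).
\end{equation}
Along such solutions, $\zeta\to0$ forces $\xi\to0$, $u\to1/(1+\lambda)$ and $\Phi\to0$. So $R>0$. If instead $\zeta\to\infty$, then $|\xi|\ge|\zeta|^{1/2}$, and \eqref{eq:ridge} gives $|u|\ge c|\zeta|^{1/2}$. This contradicts \eqref{eq:apriori}.

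Let $\mathcal D$ be the set of $\zeta\ne1$ that admit a solution with $\Phi<1$. It contains $0$, and we have just shown that it is bounded. After clearing denominators, \eqref{eq:ridge} asks for a zero of an entire function of $u$ whose value at $u=0$ is $(1-\zeta)^2\neq0$. By Hurwitz's theorem, $\mathcal D$ is open. By \eqref{eq:apriori}, every boundary point of $\mathcal D$ other than $1$ admits a solution with $\Phi=1$. Thus $R<\infty$, and by connectedness $\mathcal D$ contains every $\zeta\ne1$ with $|\zeta|<R$.

Merge the sites into $K'=\lfloor n^{1/20}\rfloor$ blocks whose sizes differ by at most one. Fix a solution $(\zeta_0,u,\xi)$ with $\Phi\le1$, and put $\theta=u/(1-\xi)$. For the merged partition, \eqref{eq:param} gives
\[
T_K=e^{-\gamma u}+O(1/K'),\qquad\zeta=\zeta_0+O(1/K'),\qquad\lambda_k=\lambda+O(1/K').
\]
Since $\lambda_kY_k^*Y_k=\lambda\II+O(n^{-1/40})$, the bounds \eqref{eq:sandwich} hold at this $\zeta$. Furthermore,
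\[
\Psi(1)=\int_0^{\gamma|\theta|^2}e^{(|\xi|^2-1)t}\,dt+O(1/K'),
\]
and the integral minus one has the sign of $\Phi-1$.

If $\Phi<1$, Lemma \ref{lem:free}(a) bounds $\smin(Q(\cdot))$ from below on a fixed neighborhood of $\zeta_0$. Compactness gives (i). If $\Phi=1$, multiply $\theta$ by a real factor $1+O(1/K')$ to make $\Psi(1)=1$ exactly. The estimates above remain valid, and Lemma \ref{lem:free}(b) gives $\smin(Q(\zeta))\le Cn^{-1/40}$. Choosing $|\zeta_0|<R+\varepsilon$ gives (ii). Now apply Lemma \ref{lem:transfer}.
\end{proof}

\subsection{More covariates than observations}

When $p>n$ and the prior is fixed, the sampler moves slowly along the null space of $X$. For $\gamma>1$, define
\begin{equation}
\kappa(\gamma)=\min_{0<u<\pi}\Big(\frac\gamma u-\cot u\Big).
\end{equation}
Take $K=p$. Let $W=X^\top X$ and $S=L-L^\top$, and let $P$ be the projection onto the null space of $X$.

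\begin{Lemma}\label{lem:skew}
If $p=\lfloor\gamma n\rfloor$ with $\gamma>1$, then $\Vert PSP\Vert\to\kappa(\gamma)$.
\end{Lemma}

\begin{proof}
W.h.p., $\Vert S\Vert\le C$ and the nonzero eigenvalues of $W$ are at least $c$. The spectrum of the Hermitian matrix $iPSP$ is symmetric. Splitting a unit vector along $P$ therefore gives, for large $h$,
\begin{equation}\label{eq:penalty}
\Vert PSP\Vert\le\lambda_{\max}(iS-hW)\le\Vert PSP\Vert+C/h.
\end{equation}
Write $-h=\cot\phi$ with $\phi\in(0,\pi)$. Divide the sites into a fixed number $m$ of equal groups. We may assume that $m$ divides $p$, since $\lambda_{\max}(iS-hW)$ is monotone under adding columns. By Lemma \ref{lem:interval}, up to an error $Cm^{-1/2}+o(1)$ in norm,
\[
iS-hW=\bX^\top(A\otimes\II)\bX,\qquad A_{jk}=\cot\phi+i\,\mathrm{sign}(j-k).
\]
The $m\times m$ matrix $A$, of a type studied by \citet{EL}, has eigenvectors $(e^{2ij\phi_l})_j$ and eigenvalues $\mu_l=\cot\phi_l$, where $\phi_l=(\phi+\pi l)/m$ for $0\le l<m$. This is checked by subtracting consecutive rows and evaluating the first row.

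These eigenvectors have entries of constant modulus, so every power of $A$ has a constant diagonal. The non-crossing Wick formula then shows that $\bY^*(A\otimes\II)\bY$ has free cumulants $(\gamma/m)^{r-1}\mathrm{tr}(A^r)/m$. This is a generalized Marchenko--Pastur law. By \citet{SC}, its upper edge is
\[
\min_{0<u<m/\mu_0}\Big(\frac\gamma u+\sum_l\frac{\mu_l}{m-u\mu_l}\Big).
\]
Lemma \ref{lem:compare}, applied at finitely many real shifts, shows that the top eigenvalue of $\bX^\top(A\otimes\II)\bX$ converges to this edge.

The eigenvalues give $\det(\II-xA)=\mathrm{Im}\big(e^{i\phi}(1-ix)^m\big)/\sin\phi$ for real $x$. Taking the logarithmic derivative, we find that the sum over $l$ equals
\[
\frac{\cot(\phi-m\arctan(u/m))-u/m}{1+u^2/m^2}.
\]
Letting $m\to\infty$ gives $\lambda_{\max}(iS-hW)\to\min_{0<u<\phi}(\gamma/u+\cot(\phi-u))$. This decreases to $\kappa(\gamma)$ as $\phi\uparrow\pi$, and \eqref{eq:penalty} finishes the proof.
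\end{proof}

\begin{Theorem}\label{thm:C}
Fix $\gamma>1$ and $\tau,\tau_e>0$. Take $K=p=\lfloor\gamma n\rfloor$ and $\tau_k=\tau$. Then
\begin{equation}
n(1-\rho)\longrightarrow\frac\tau{\tau_e}\cdot\frac2{1+\kappa(\gamma)^2}.
\end{equation}
\end{Theorem}

\begin{proof}
Put $\lambda=\tau/(n\tau_e)$ and $\kappa=\kappa(\gamma)$. We have $2(D+L)=Q+D+S$, and w.h.p.\ $D=\II+O(n^{-1/3})$.

Let $Bv=zv$ with $\Vert v\Vert=1$, and write $q=v^*Qv$, $d=v^*Dv$ and $ib=v^*Sv$. From $Qv=(1-z)(D+L)v$ we get
\[
1-|z|^2=\frac{4qd}{(d+q)^2+b^2}.
\]
Here $\lambda\le q\le C$ and $|b|\le C$. If $q\ge\sqrt\lambda$, the right side is at least $c\sqrt\lambda$. Otherwise $\Vert v-Pv\Vert=o(1)$, so $|b|\le\kappa+o(1)$ by Lemma \ref{lem:skew}. Hence $1-\rho^2\ge(4-o(1))\lambda/(1+\kappa^2)$.

For the reverse inequality, note that $z=(w-1)/(w+1)$ is an eigenvalue of $B$ whenever $w$ is an eigenvalue of $Q^{-1}(D+S)$. Since $\sqrt\lambda\,Q^{-1/2}=P+O(\sqrt\lambda)$, the numbers $\lambda w$ are the eigenvalues of
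\[
M=\lambda Q^{-1/2}(D+S)Q^{-1/2}=P+PSP+O(n^{-1/3}).
\]
The matrix $P+PSP$ is normal, and its nonzero eigenvalues have real part one. The Riesz projection of $M$ for the corresponding eigenvalues is therefore $P+O(n^{-1/3})$. In a suitable orthonormal basis of its range, $M$ acts as $\II+S_0+O(n^{-1/3})$, where $S_0$ is skew-Hermitian with norm $\Vert PSP\Vert$.

Following \citet{Kahan}, put this restriction in upper triangular Schur form. Its Hermitian part is $\II+O(n^{-1/3})$. Triangular truncation increases norms by a factor of at most $C\log n$, so the strictly upper part is $o(1)$. It follows that some eigenvalue satisfies $\lambda w=1\pm i\kappa+o(1)$. For this eigenvalue,
\[
1-|z|^2=\frac{4\,\mathrm{Re}\,w}{|w+1|^2}=\frac{(4+o(1))\lambda}{1+\kappa^2},
\]
which proves the theorem.
\end{proof}

\subsection{Systematic or random scan}

The ratio $\log\rho/\log\rho_{\rm RS}$ compares the two scans at an equal number of updates. Values above one favor the systematic scan.

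\begin{Corollary}\label{cor:scan}
Take $K=p=\lfloor\gamma n\rfloor$ with $\gamma>0$, $\gamma\ne1$, and fixed $\tau_k=\tau>0$ and $\tau_e>0$. With $a$ as in \eqref{eq:single},
\[
\frac{\log\rho}{\log\rho_{\rm RS}}\longrightarrow
\begin{cases}
a\tanh(a/2)/(1-\sqrt\gamma)^2,&\gamma<1,\\[1mm]
2/(1+\kappa(\gamma)^2),&\gamma>1.
\end{cases}
\]
The limit exceeds $2$ for $\gamma<1$. It exceeds $1$ exactly when
\[
\gamma<\gamma_*=\max_{0<u<\pi}u(1+\cot u)=1.6665\ldots,
\]
and it is asymptotic to $2\pi^2/\gamma^2$ as $\gamma\to\infty$.
\end{Corollary}

\begin{proof}
For $\gamma<1$ we have $\lambda_{\min}(D^{-1}Q)\to(1-\sqrt\gamma)^2$. For $\gamma>1$ it equals $(1+o(1))\tau/(n\tau_e)$. The limits follow from Lemma \ref{lem:rate}, \eqref{eq:single} and Theorem \ref{thm:C}.

Put $t=\tanh(a/2)$. The inequality $a>2t$ is equivalent to $\sqrt\gamma>1-t$. Thus $at>2t^2>2(1-\sqrt\gamma)^2$. Next, $\kappa(\gamma)<1$ holds exactly when $\gamma<u(1+\cot u)$ for some $u\in(0,\pi)$. Finally, $\kappa(\gamma)\ge(\gamma-1)/\pi$, and the choice $u=\pi-\gamma^{-1/2}$ shows that $\kappa(\gamma)\sim\gamma/\pi$.
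\end{proof}

\noindent{\bf Scan Selection Strategy.} In the setting of the corollary, use the systematic scan if $p/n<\gamma_*$ and the random scan otherwise.

\vspace{2mm}
The proof of Theorem \ref{thm:C} explains the reversal. A fixed scan order introduces a rotation $PSP$ within the null space of the design. This rotation grows with $p/n$, and beyond $\gamma_*$ it outweighs the factor of two that the systematic scan otherwise gains.

\section{Concluding Remarks}

Exact rates for structured Bayesian models come from symmetry. For the unstructured regressions raised by \citet{YL}, exact limiting rates are available as well, with word length in the free model taking the place of the level of a hierarchy. Since $B$ is the Gauss--Seidel matrix, the same formulas give the rate of cyclic coordinate descent for least squares and ridge regression under these designs.

Several restrictions remain. The covariates are Gaussian and independent across blocks, and the variances are known. Theorems \ref{thm:B} and \ref{thm:C} concern single-site updates, and we have not treated $p/n\to1$ under a fixed prior. We expect the formulas to hold for other light-tailed i.i.d.\ designs, but have not proved this. The question of \citet{YL} about spike-and-slab and horseshoe priors needs further ideas, because the updates are then no longer linear.

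\end{document}
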